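# A stochastic Multi-Period Renewal equipment problem: approximation schemes with a small overdraft or bounded costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multi-Period Renewal problem of Cao, Jouglet and Nace asks when to replace each item of equipment, given that unused budget is carried forward and that all profits are known in advance. We study the version in which the items deteriorate at random. Their conditions follow independent, explicitly given Markov chains, each item has a fixed cost and is replaced at most once, and decisions may use everything observed so far. For every $\varepsilon>0$ we give a randomized policy that runs in time $f(\varepsilon)|I|^{O(1)}$ on an instance $I$. It earns at least $1-\varepsilon$ times the expected profit of the best adaptive policy, and its cumulative spending never exceeds $1+\varepsilon$ times the cumulative budget. The numbers of items, periods and states are unrestricted, as are the costs, the non-negative profits and the transition probabilities. When the costs are integers not exceeding $W$, the same profit is obtained without exceeding any budget, in time $f(\varepsilon,W)|I|^{O(1)}$.

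*Keywords:* knapsack, multi-period, equipment replacement, adaptive policies, approximation schemes

## 1. Introduction

A knapsack problem asks for the most profitable use of a limited budget. In the *Multi-Period Renewal equipment problem* (MPR) of Cao, Jouglet and Nace [1], the budget arrives in instalments, money not yet spent remains available, and the profit from replacing an item depends on the date. They prove that MPR is strongly NP-hard. They also present it as a deterministic simplification of conventional renewal problems, in which deterioration and the risk of failure enter only through profits fixed at the outset.

An operator who inspects the equipment can do better than a fixed calendar. Money can be held back for an item that has started to look fragile, and released if the danger passes. We remove the simplification, and call the result the **Stochastic Multi-Period Renewal problem** (SMPR). Costs are fixed and each item is replaced at most once, as in [1], but profits now depend on the states of independent Markov chains. The natural dynamic program has exponentially many states, even if the budget pays for only one replacement.

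We show that the best adaptive policy can nevertheless be approximated to any accuracy in polynomial time.

- For arbitrary costs, a randomized policy earns a fraction $1-\varepsilon$ of the optimum in time $f(\varepsilon)|I|^{O(1)}$, exceeding the cumulative budgets by a factor of at most $1+\varepsilon$ (Theorem 2).
- For integer costs bounded by $W$, no budget is exceeded, and the time is $f(\varepsilon,W)|I|^{O(1)}$ (Theorem 3).

The spending bounds hold on every outcome. The degree of the polynomial is an absolute constant. The function $f$, however, is a tower of exponentials, so the results concern complexity rather than practice.

The proofs rest on the carry-over rule, under which postponing an expense never violates a budget. This lets us reduce each item to a bounded number of decision dates. The main step then shows that a bounded number of bits suffices to coordinate all the cheap items with the expensive ones.

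Section 2 defines the model and Section 3 relates it to earlier work. Section 4 establishes the structure of near-optimal policies, and Section 5 derives the approximation schemes.

## 2. From the deterministic problem to a stochastic model

There are $n$ items and $m$ periods. An instance $I$ consists of the following data.

- $w_i$ is the *weight*, or replacement cost, of item $i$. It is a positive integer.
- $B_1\le\dots\le B_m$ are the *cumulative budgets*. They are non-negative integers.
- $X_{i,1},\dots,X_{i,m}$ is a finite Markov chain describing the *condition* of item $i$. Its initial law and transition matrices are rational and listed in the input. They may depend on the item and on the period. The $n$ chains are independent.
- $p_{i,t}(x)\ge0$ is the rational *profit* from replacing item $i$ in period $t$ when its condition is $x$.

In each period the planner observes all conditions and then chooses which items to replace. A *policy* is thus a family of stopping times $\tau_i\in\{1,\dots,m,\infty\}$, which may also depend on independent random choices. The problem is

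$$
\mathrm{OPT}=\max\ \mathbb E\sum_{i:\tau_i<\infty}p_{i,\tau_i}(X_{i,\tau_i}) \tag{1}
$$

$$
\text{subject to}\quad \sum_{i:\tau_i\le t}w_i\le B_t\quad\text{for every } t \text{ and every outcome.} \tag{2}
$$

The left side of (2) is the *spending* at $t$. Chains with a single state give MPR. Failure, gradual wear and warning signs can all be encoded in the states, and no monotonicity is assumed.

A policy may have exponential size, so our algorithms execute it online: they read the conditions of one period and output its replacements. Running times are totals over the horizon. We assume that a coin of given rational bias can be tossed in polynomial time. With fair coins only, the time bounds hold in expectation.

## 3. Literature review and links with other problems

*Deterministic problems.* MPR is also known as the generalized incremental knapsack problem. Faenza, Segev and Zhang [2] give a $(1/2-\varepsilon)$-approximation and a quasi-polynomial approximation scheme for it. Aouad and Segev [3] give a polynomial-time approximation scheme (PTAS) for profits of product form. These algorithms respect the budgets exactly for arbitrary weights, so Theorem 2 does not supersede them. Without carry-over, one obtains a generalized assignment problem that is APX-hard even when weights do not depend on the period [4].

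*Restless bandits.* In SMPR, all items evolve whether or not the planner acts on them, as in the model of Whittle [5]. That model is PSPACE-hard in general [6]. Known guarantees include constant factors for special classes, among them machine replenishment [7], and asymptotic optimality for many identical arms [8]. Both rest on relaxations that impose the budget only in expectation. For SMPR such a relaxation can be off by a factor close to 2 (Section 4.2).

*Approximating the best adaptive policy.* The closest results are the following.

- Anari et al. [9] give a PTAS for selecting unit-weight items under cumulative capacities, when each item appears once, at a known date.
- Dütting et al. [10] give a PTAS for selecting one item when the items appear in random order.
- Segev [11] gives a quasi-polynomial scheme for serving one customer per period, when customers depart at random.
- Chen and Goldberg [12] approximate a single stopping decision for an arbitrary process. Their relative guarantee requires a bounded coefficient of variation of the largest payoff, and the exponent of their running time depends on $\varepsilon$.

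SMPR combines arbitrary Markov dynamics, arbitrary weights and an unbounded number of selections. We know of no earlier approximation scheme for it, even with equal weights. An overdraft of $1+\varepsilon$ is also the allowance in the schemes for the stochastic knapsack problem [13].

*Borrowed tools.* We use the Snell envelope [14], the shifting technique [15], Blackwell's approachability argument [16] and the sparse sampling of Kearns, Mansour and Ng [17]. The change of measure in Section 5.1 is in the spirit of [18].

## 4. Structure of near-optimal policies

### 4.1. Replacements and reservations

The profit transformation of [1] has a stochastic counterpart. Put $u_{i,m+1}=0$ and

$$
u_{i,t}(x)=\max\bigl\{p_{i,t}(x),\ \mathbb E[u_{i,t+1}(X_{i,t+1})\mid X_{i,t}=x]\bigr\},
$$

$$
a_{i,t}(x)=u_{i,t}(x)-\mathbb E[u_{i,t+1}(X_{i,t+1})\mid X_{i,t}=x]\ \ge 0 .
$$

We omit the argument $X_{i,t}$ and set $u_{i,\infty}=0$. By independence and the Markov property, every stopping time $\sigma$ satisfies

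$$
\mathbb E\,u_{i,\sigma}=\mathbb E\sum_{t\ge\sigma}a_{i,t}. \tag{3}
$$

In the *reservation problem*, a policy pays $w_i$ to *reserve* item $i$ at a stopping time $\sigma_i$. It then collects the *rent* $a_{i,t}$ in every period $t\ge\sigma_i$. Its *value* is the expected total rent, and its spending is subject to (2).

**Proposition 1.** *The reservation problem has optimum* $\mathrm{OPT}$. *Any reservation policy can be turned into a replacement policy whose expected profit is its value and whose spending is never larger.*

*Proof.* Since $p\le u$, a replacement policy, read as a reservation policy, has value at least its expected profit. Conversely, replace a reserved item at the first $\tau_i\ge\sigma_i$ with $p_{i,\tau_i}=u_{i,\tau_i}$. Such a period exists because $p_{i,m}=u_{i,m}$. The rent vanishes for $\sigma_i\le t<\tau_i$, so (3) gives $\mathbb E\,u_{i,\sigma_i}=\mathbb E\,u_{i,\tau_i}$, which is the expected profit of the item. □

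From now on we consider the reservation problem with arbitrary non-negative rents $a_{i,t}(x)$. We define $u_{i,t}=\mathbb E[\sum_{s\ge t}a_{i,s}\mid X_{i,t}]$, so that (3) still holds.

### 4.2. The continuous relaxation

Until the end of Section 5.1 we assume $B_m>0$ and make three normalizations.

1. Weights and budgets are scaled so that $B_m=1$.
2. Items with $w_i>1$ are removed, and $a_{i,t}$ is set to zero when $w_i>B_t$. No feasible policy collects these rents.
3. Each period is split into $n$ periods with the same budget and conditions, and the rent of item $i$ is paid in the $i$-th of them.

Each period now has one *owner*, the only item that can earn rent in it. A reservation can be postponed to the item's next own period at no loss, or dropped if there is none. The optimum is unchanged, and a policy for the normalized instance is at least as valuable in the original one.

For a given policy, let $y_{i,t}(x)=\Pr(\sigma_i=t,X_{i,t}=x)$ and $\bar y_{i,t}(x)=\Pr(\sigma_i>t,X_{i,t}=x)$. Then

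$$
y_{i,t}(x)+\bar y_{i,t}(x)=\sum_{x'}\bar y_{i,t-1}(x')\Pr(X_{i,t}=x\mid X_{i,t-1}=x'), \tag{4}
$$

where the right side is $\Pr(X_{i,1}=x)$ for $t=1$. Conversely, every non-negative solution of (4) is realized by independent rules, one per item: an unreserved item is reserved with probability $y/(y+\bar y)$.

Let $V$ be the maximum of $\sum u_{i,t}(x)y_{i,t}(x)$ subject to (4), non-negativity and $\sum w_iy_{i,t}(x)\le1$. This is a linear program of polynomial size.

*Example.* Take two items of weight 1 and $B_1=B_2=1$. The first has profit 1 in period 1 only. The second has profit $1/q$ in period 2 with probability $q$, and nothing about this is known earlier. Then $\mathrm{OPT}=1$ and $V=2-q$. We therefore use $V$ only as a unit of measure.

**Proposition 2.** *(a) A policy that reserves expected total weight $\omega$ has value at most $\max(1,\omega)V$. In particular* $\mathrm{OPT}\le V$.

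*(b) For $0<\alpha<1$, a polynomial-time policy has value at least $\alpha V/4$ and spending at most $B_t+\alpha$.*

*Proof.* For (a), run the policy with probability $1/\max(1,\omega)$. This gives a solution of the linear program.

For (b), take independent rules attaining $V$, and postpone each reservation until $w_i\le B_t$, which loses nothing. Each item takes part independently with probability $\alpha/2$. Its request is granted if the weight granted so far is at most $\alpha$, so the spending is at most $B_t+\alpha$. By Markov's inequality, the other items request total weight at most $\alpha$ with probability at least $1/2$. This event is independent of item $i$, and the value bound follows. □

If $V=0$ there is nothing to do, so we scale the rents to make $V=1$. Fix $\eta\le1/4$ with $1/\eta$ an integer. The notation $O(\eta)$ hides absolute constants only, and *bounded* means bounded by a computable function of $\eta$. Put

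$$
T=2\eta^{-5},\qquad C=2T(T^2/\eta^2+1),\qquad r=C/\eta^2 .
$$

### 4.3. Activation of the items

An opportunity can be ignored when many equally good ones are still to come.

**Proposition 3.** *One can compute stopping times $\beta_i$, each depending only on chain $i$, such that $\sum_iw_i\Pr(\beta_i<\infty)\le C$ and the following holds. Some policy with $\sigma_i\ge\beta_i$ for all $i$ has value at least* $\mathrm{OPT}-O(\eta)$ *and spending at most $B_t+2\eta$.*

*Proof.* Items with $w_i\le\eta^3$ form the *small class* and have nominal weight $\tilde w_i=w_i$. For the other items, $\tilde w_i$ is $w_i$ rounded down to a multiple of $\eta^4$, and items of equal nominal weight form a class. Thus $(1-\eta)w_i\le\tilde w_i\le w_i$.

A *type* $\kappa$ consists of a class and a number $\lambda\in\{\eta,2\eta,\dots,2\}$. There are at most $T$ types. Period $t$ is a *$\kappa$-period* if its owner $i$ is in the class and $u_{i,t}\ge\lambda w_i$. Define

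$$
S_\kappa(t)=\sum_i\tilde w_i\Pr(i\text{ owns a }\kappa\text{-period }s\ge t).
$$

We have $0\le S_\kappa(t)-S_\kappa(t+1)\le1$ and $S_\kappa(m+1)=0$. Let $t_\kappa$ be the first $t$ with $S_\kappa(t)\le T^2/\eta^2+1$. If $t_\kappa>1$, then $S_\kappa(t_\kappa)>T^2/\eta^2$. If $\lambda=2$, Proposition 2(a), applied to reserving each item at its first $\kappa$-period, gives $S_\kappa(1)\le1/2$, and so $t_\kappa=1$.

Let $\beta_i$ be the first period $t$ owned by $i$ that is a $\kappa$-period with $t\ge t_\kappa$ for some $\kappa$. Summing over the types gives the bound $C$.

Take an optimal policy that reserves items only in their own periods. Discard its reservations with $u_{i,t}<\eta w_i$, losing at most $\eta$. Give each remaining reservation the type formed by its class and the largest $\lambda\le u_{i,t}/w_i$. Call it *early* if $t<t_\kappa$. An early reservation has $\lambda<2$, hence $u_{i,t}<(\lambda+\eta)w_i$.

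Independently assign each item to at most one *pool*, choosing the pool of each type with probability $\eta/T$. Simulate the optimal policy and act as follows.

- Execute its non-early reservations of items that are in no pool.
- For each early reservation of type $\kappa$, only add its nominal weight to a *credit* $c_\kappa$.
- Reserve an item of pool $\kappa$ at its first $\kappa$-period from $t_\kappa$ on, provided the remaining credit covers its nominal weight. Deduct that weight from the credit.

All reservations satisfy $\sigma_i\ge\beta_i$. The nominal spending never exceeds that of the optimal policy, so the spending is at most $B_t/(1-\eta)\le B_t+2\eta$. Skipping pooled items loses at most $\eta\,\mathrm{OPT}\le\eta$.

Since $\sum c_\kappa\le1$, the early reservations were worth at most $\sum\lambda c_\kappa+O(\eta)$. Each unit of credit spent recovers at least $\lambda$. As $\lambda\le2$, it remains to show that the expected unspent credit is $O(\eta)$.

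Suppose $t_\kappa>1$. The nominal weight of the items of pool $\kappa$ that own a $\kappa$-period from $t_\kappa$ on is a sum of independent variables in $[0,1]$, with mean at least $T/\eta$. By Chebyshev's inequality, it is below 1 with probability at most $4\eta/T$. Otherwise the credit is spent entirely, except for at most $\eta^3$ when the class is the small one. The expected unspent credit is therefore at most $4\eta+2\eta^2$. □

### 4.4. A bounded number of decisions per item

Independently *mark* each period $t\ge\beta_i$ for item $i$ with probability

$$
\varphi_{i,t}=\min\{1,\ a_{i,t}/(\eta u_{i,t})\},
$$

taken to be zero if $u_{i,t}=0$. Only the item's own periods can be marked. Let $\rho_{i,k}$ be its $k$-th mark, or $\infty$ if there is none. Its first $r$ marks are its *offers*. Propositions 3 and 2(a) give, for every $k$,

$$
\sum_iw_i\Pr(\rho_{i,k}<\infty)\le C,\qquad \sum_i\mathbb E\,u_{i,\rho_{i,k}}\le C. \tag{5}
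$$

**Proposition 4.** *Some policy $\pi$ that reserves items only at their offers has value at least* $\mathrm{OPT}-O(\eta)$ *and spending at most $B_t+2\eta$.*

*Proof.* Take the policy of Proposition 3, fix an item and omit its index. Postpone its reservation from $\sigma$ to the first mark $\rho\ge\sigma$. In an unmarked period $t\ge\sigma$ we have $\varphi_t<1$, so $a_t=\eta u_t\varphi_t$. The event $\sigma\le t\le\rho$ is determined before the coin of period $t$ is tossed. Hence

$$
\mathbb E\,u_\sigma-\mathbb E\,u_\rho=\mathbb E\sum_{\sigma\le t<\rho}a_t\le\eta\,\mathbb E\sum_{\sigma\le t\le\rho}u_t\varphi_t=\eta\,\mathbb E\,u_\rho .
$$

Postponement thus loses at most a fraction $\eta$ of the value.

Let $e_k=\mathbb E\,u_{\rho_k}$, which is non-increasing in $k$ by (3). Since $a_t\ge\eta u_t\varphi_t$ always holds, the same computation gives

$$
\mathbb E\sum_{\rho_k<t\le\rho_{k+1}}a_t\ge\eta e_{k+1}.
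$$

Summing over $k=1,\dots,r$ yields $e_1\ge\eta re_{r+1}$. Now drop the reservations made after the $r$-th mark. The item loses at most $e_{r+1}$, and by (5) all items together lose at most $C/(\eta r)=\eta$. □

From now on the state of an item also records whether it has been activated, how many offers it has had, and whether the current period is an offer. These extended chains are still independent and Markov. The *history* of an item is the path of its extended chain.

### 4.5. Coordinating the light items

Call an item *light* if $w_i\le\delta$ and *heavy* otherwise. The threshold $\delta$ will depend only on $\eta$. By (5), the expected number of heavy offers is bounded. The light offers are numerous, however, and each decision of $\pi$ on them may depend on the whole system. We now remove this dependence.

Let $\mu_t=w_i\Pr(t\text{ is an offer})$ if the owner $i$ of $t$ is light, and $\mu_t=0$ otherwise. Then $\mu_t\le\delta$ and $\sum_t\mu_t\le rC$. For a *mesh* $\gamma\ge\delta$, the *$\gamma$-grid* cuts the horizon into intervals, closing each as soon as its $\mu$-mass reaches $\gamma$. It has at most $J(\gamma)=\lfloor rC/\gamma\rfloor+1$ intervals, each of mass at most $2\gamma$.

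Given a partition of the horizon into intervals, suppose that a *signal* from a finite alphabet is announced just before each interval. A *plan* tells each light item whether to reserve itself at an offer, using only its own history, its own coins and the signals announced so far. For a fixed signal sequence $z$, let $\ell_t(z)$ be the plan's expected spending at $t$ and $g(z)$ its value. Both are at most $C$ by (5).

The signals will come from a *simulated system*. It consists of the real heavy items and independent copies of the light items, called *ghosts*, and it is run by $\pi$. Let $\mathcal F_t$ be generated by the pools of Proposition 3 and the histories in this system up to $t$. The real light items are independent of it. Let $H_t$ and $L_t$ be its spending on heavy items and on ghosts.

Put $\Lambda=C/\eta^2$, and call an offer *rich* if $u_{i,t}>\Lambda w_i$. For a ghost, let $\sigma_i'$ be the earlier of its reservation by $\pi$ and its first rich offer. Let $L'_t$ be the corresponding spending. By (3), these times have at least the value that $\pi$ obtains from the ghosts.

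The next proposition says that a plan can imitate the ghosts, as judged by any one test with few outcomes.

**Proposition 5.** *For every integer $q\ge1$ and every $\zeta\in(0,1)$ there are meshes $\gamma_1,\dots,\gamma_r$, an alphabet size and a number $\delta_0>0$, depending only on $\eta,q,\zeta$, with the following property. Let $\delta\le\delta_0$, and let $Y$ be a random variable of the simulated system with at most $q$ values. Then there are signals on the common refinement of the $\gamma_k$-grids, each determined by the past of the simulated system, and a plan for the real light items, such that:*

*(a) the plan's spending $\hat L_t$ satisfies $\sum_y\bigl|\mathbb E[(\hat L_t-L'_t)\mathbf 1_{Y=y}]\bigr|\le\zeta$ for every $t$;*

*(b) the plan's value is at least that of the times $\sigma'_i$, minus $\zeta$.*

*Proof.* Put $\theta=\zeta/(20\Lambda r^2C)$.

*The signals.* Start with $Y_r=Y$ and $q_r=q$. For $k=r,\dots,1$, suppose $Y_k$ has at most $q_k$ values, and put $\gamma_k=\theta^2/(3q_k)$. Let $\Pi^k_s$ be the conditional law of $Y_k$ given $\mathcal F_s$, viewed as a vector. Before each interval $(s,s']$ of the $\gamma_k$-grid, announce a *forecast*: the vector $\Pi^k_s$ with its entries rounded down to multiples of $\theta/q_k$. Let $Y_{k-1}$ consist of $Y_k$ and all these forecasts. It has at most

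$$
q_{k-1}=q_k\,(\lfloor q_k/\theta\rfloor+1)^{q_kJ(\gamma_k)}
$$

values. An alphabet of size $q_0$ suffices. Let $\delta_0$ be the minimum of $\theta^2/q_0$ and of all the numbers $\gamma_k$ and $\theta^2/(q_kJ(\gamma_k))$.

*The plan.* A *$k$-node* $h$ of a light item $i$ is an initial history of positive probability that ends with its $k$-th offer, in a period $t(h)$. Put $w_h=w_i$. We also write $h$ for the event that the ghost's history begins in this way. Distinct $k$-nodes of one item are disjoint events. Define

$$
A_h=h\cap\{\sigma'_i\ge t(h)\},\qquad R_h=h\cap\{\sigma'_i>t(h)\}.
$$

These are the events that the offer is reached unreserved, and that it is also refused. Let $P_h$ be the forecast of $Y_k$ for the interval containing $t(h)$. Put

$$
f_h(p)=\Pr(R_h\mid A_h,\ P_h=p),
$$

with $f_h(p)=0$ if the condition has probability zero. A real item that reaches $h$ unreserved refuses the offer with probability $f_h(P_h)$. Denote its corresponding events by $\hat A_h$ and $\hat R_h$.

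We compare ghosts and real items through the quantities

$$
D_k=\sum_hw_h\sum_y\bigl|\Pr(A_h,Y_{k-1}=y)-\Pr(\hat A_h,Y_{k-1}=y)\bigr|,
$$

$$
D'_k=\sum_hw_h\sum_y\bigl|\Pr(R_h,Y_k=y)-\Pr(\hat R_h,Y_k=y)\bigr|,
$$

where $h$ ranges over the $k$-nodes of all light items.

*Accuracy of the forecasts.* Let $\omega_i$ be the complete history of ghost $i$. Let $\mathcal G$ be trivial or one of the $\mathcal F_s$. The $\omega_i$ are independent given $\mathcal G$, so every finite-valued $Z$ satisfies

$$
\sum_i\mathbb E\bigl\|\Pr(Z=\cdot\mid\mathcal G,\omega_i)-\Pr(Z=\cdot\mid\mathcal G)\bigr\|_2^2\le1. \tag{6}
$$

Indeed, these differences are the projections of the unit vector $(\mathbf 1_{Z=y})_y$ onto mutually orthogonal subspaces of $L^2$.

For a $k$-node $h$ of item $i$ with $t(h)$ in the interval $(s,s']$ of the $\gamma_k$-grid, let $\Pi_h$ be the law of $Y_k$ given $\mathcal F_{s'}$ and $\omega_i$. We claim that

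$$
E_k:=\sum_hw_h\,\mathbb E\bigl[\mathbf 1_h\|\Pi_h-P_h\|_1\bigr]\le3C\theta. \tag{7}
$$

We have

$$
\|\Pi_h-P_h\|_1\le\sqrt{q_k}\,\|\Pi_h-\Pi^k_{s'}\|_2+\sqrt{q_k}\,\|\Pi^k_{s'}-\Pi^k_s\|_2+\theta .
$$

The last term contributes at most $C\theta$ by (5). For the first, use Cauchy–Schwarz, (5), and (6) at each right endpoint $s'$. Its contribution is at most $\sqrt{q_kC\delta J(\gamma_k)}\le C\theta$.

For the second term, let $U$ be the total weight of the ghosts whose $k$-th offer lies in $(s,s']$. It is a sum of independent variables in $[0,\delta]$, with mean at most $2\gamma_k$. Hence $\mathbb E\,U^2\le3\gamma_k\mathbb E\,U$, and these second moments sum to at most $3\gamma_kC$ over the intervals. The increments of the martingale $\Pi^k$ are orthogonal, so their expected squared norms sum to at most 1. By Cauchy–Schwarz, the contribution is at most $\sqrt{3q_k\gamma_kC}\le C\theta$. This proves (7).

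*The first offer.* For a 1-node, $A_h=h$ and $\Pr(\hat A_h,Y_0=y)=\Pr(h)\Pr(Y_0=y)$. The difference appearing in $D_1$ is therefore

$$
\mathbb E\bigl[\mathbf 1_h\bigl(\Pr(Y_0=y\mid\omega_i)-\Pr(Y_0=y)\bigr)\bigr].
$$

Cauchy–Schwarz, (5) and (6) give $D_1\le\sqrt{q_0C\delta}\le C\theta$.

*Making a decision.* For a $k$-node,

$$
\Pr(\hat R_h,Y_k=y)=\mathbb E[\mathbf 1_{\hat A_h}f_h(P_h)\mathbf 1_{Y_k=y}].
$$

The pair $(P_h,Y_k)$ is a function of $Y_{k-1}$. Replacing $\hat A_h$ by $A_h$ on the right therefore causes a total weighted error of at most $D_k$.

Now let $\xi=\mathbf 1_{R_h}-\mathbf 1_{A_h}f_h(P_h)$. It is $\mathcal F_{s'}$-measurable, with $|\xi|\le\mathbf 1_h$ and $\mathbb E[\xi\mid P_h]=0$. Hence

$$
\mathbb E[\xi\,\mathbf 1_{Y_k=y}]=\mathbb E\bigl[\xi\,(\Pi_h(y)-P_h(y))\bigr]. \tag{8}
$$

Summing absolute values gives $D'_k\le D_k+E_k$.

*Moving to the next offer.* Let the $(k+1)$-node $h'$ extend $h$. Then $A_{h'}=h'\cap R_h$, and by independence

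$$
\Pr(\hat A_{h'},Y_k=y)=\Pr(h'\mid h)\Pr(\hat R_h,Y_k=y).
$$

Replacing $\hat R_h$ by $R_h$ on the right causes a total weighted error of at most $D'_k$. The variable $\xi_{h'}=\mathbf 1_{R_h}(\mathbf 1_{h'}-\Pr(h'\mid h))$ is determined by $\mathcal F_{s'}$ and $\omega_i$, and has mean zero given $\mathcal F_{t(h)}$. So it satisfies (8). As $\sum_{h'}|\xi_{h'}|\le2\cdot\mathbf 1_h$, we obtain $D_{k+1}\le D'_k+2E_k$.

*Conclusion.* By induction, $D_k,D'_k\le10rC\theta$ for all $k\le r$. A reservation at $h$ is the event $A_h\setminus R_h$, and $Y$ is a function of every $Y_k$. The sum in (a) is therefore at most $\sum_k(D_k+D'_k)\le\zeta$.

For (b), let $u(h)$ be the value of $u_{i,t(h)}$ at $h$. Put $d_h=u(h)-\sum_{h'}\Pr(h'\mid h)u(h')$, where the sum is over the next nodes and is empty for $r$-nodes. Then $0\le d_h\le u(h)$. Since $\Pr(A_{h'})=\Pr(h'\mid h)\Pr(R_h)$, the value of ghost $i$ is

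$$
\sum_h\bigl(\Pr(A_h)-\Pr(R_h)\bigr)u(h)=\mathbb E\,u_{i,\rho_{i,1}}-\sum_h\Pr(R_h)\,d_h ,
$$

with sums over all its nodes. The same formula holds for the real item with $\hat R_h$. Neither ever refuses a rich offer, and $d_h\le\Lambda w_h$ at all other nodes. The total values thus differ by at most $\Lambda\sum_kD'_k\le\zeta$. □

One test does not control the spending given *all* the signals. We obtain that control by averaging plans, each tested against the excess spending of its predecessors.

A *controller* is a randomized strategy that observes only the heavy items, announces the signals, and accepts or refuses heavy offers.

**Proposition 6.** *There are a threshold $0<\delta\le\eta^3/(4C^2)$, an alphabet size and a finite list of meshes, all computable from $\eta$, with the following property. On the common refinement $G$ of the corresponding grids, some plan and some controller have total value at least* $\mathrm{OPT}-O(\eta)$ *and always satisfy*

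$$
H_t+\ell_{t^+}(z)\le B_t+6\eta\qquad\text{for all }t. \tag{9}
$$

*Here $H_t$ is the controller's spending, and $t^+$ is the last period of the interval of $G$ containing $t$.*

*Proof.* Let $t_1<\dots<t_d$ be the right endpoints of the $\eta$-grid, and let $t_0=0$. Put

$$
\nu=9J(\eta)C^3/\eta^3,\qquad q=(\nu C+1)^{J(\eta)},\qquad \zeta=1/\nu .
$$

Take $\delta=\min\{\delta_0,\eta^3/(4C^2)\}$, with $\delta_0$ from Proposition 5. The list consists of $\eta$ and the meshes of that proposition. The controller generates the ghosts itself and follows $\pi$ on the heavy items.

We construct $\nu$ plans in turn, each with its own signals. The *error* of a plan is the random vector $e$ with entries $e_b=\ell_{t_b}(z)-L'_{t_b}$. Let $x$ be the sum of the errors so far, so that $x_b\le\nu C$. Write $x_b^+=\max(x_b,0)$. Obtain the next plan from Proposition 5 with the test $Y=(\lfloor x_b^+\rfloor)_{b\le d}$.

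The variable $L'_t$ is at most the total weight of the ghosts that have an offer. That weight has mean at most $C$ and variance at most $\delta C$. Hence the new error satisfies $\mathbb E|e_b|\le2C$ and $\mathbb E\,e_b^2\le3C^2$. Moreover, $\ell_t(z)$ is the expectation of $\hat L_t$ given the simulated system. Proposition 5(a) therefore gives

$$
\mathbb E[x_b^+e_b]\le\nu C\zeta+\mathbb E|e_b|\le3C .
$$

Since $((x_b+e_b)^+)^2\le(x_b^+)^2+2x_b^+e_b+e_b^2$, each round raises $\mathbb E\sum_b(x_b^+)^2$ by at most $9dC^2$.

Announce the signals of all $\nu$ plans, and let each light item follow one plan chosen uniformly at random. The resulting plan has error $x/\nu$, and loses at most $\zeta\le\eta$ against the ghosts. By Markov's inequality,

$$
\Pr\bigl(\ell_{t_b}(z)>L'_{t_b}+\eta\text{ for some }b\bigr)\le\frac{9dC^2}{\nu\eta^2}\le\frac\eta C .
$$

Also, $L'_t-L_t$ is at most the weight of the ghosts that have a rich offer. By Proposition 2(a) this weight has mean at most $1/\Lambda$, so it exceeds $\eta$ with probability at most $\eta/C$.

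Finally, add a signal *stop*, after which the plan reserves nothing. The controller announces it just after the first $t_b$ with $\ell_{t_b}(z)>L_{t_b}+2\eta$. This has probability at most $2\eta/C$. As $g\le C$, it costs at most $2\eta$.

Over one interval of the $\eta$-grid, $\ell$ grows by at most $2\eta$, whatever the signals. So $\ell_{t_b}(z)\le L_{t_{b-1}}+4\eta$ for every $b$, both before and after a stop. Since $G$ refines the $\eta$-grid and $H_t+L_t\le B_t+2\eta$, inequality (9) follows. □

## 5. Approximation schemes for SMPR

### 5.1. The case of an additive overdraft

Proposition 6 starts from an unknown optimal policy. The offers and the grid $G$, however, can be computed from the instance. It remains to find a plan and a controller.

**Theorem 1.** *For $0<\alpha<1$, the reservation problem has a randomized policy with value at least* $(1-\alpha)\mathrm{OPT}$, *spending at most $B_t+\alpha B_m$ at every $t$, and running time $f(\alpha)|I|^{O(1)}$, for a computable function $f$.*

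*Proof.* We first obtain value $\mathrm{OPT}-O(\eta)$ with spending at most $B_t+8\eta$.

*Tables.* Let $I_1,\dots,I_J$ be the intervals of $G$. A *table* gives a number $\bar\ell(z_1,\dots,z_j)$ for each initial sequence of signals, non-decreasing in $j$, and a number $\bar g(z)$ for each complete sequence. All entries are multiples of $\eta$ in $[0,C]$, so the number of tables is bounded.

A table is *realizable* if some plan has $g\ge\bar g$ and expected spending at most $\bar\ell$ at the end of each interval. This is a linear program. Use (4) for the extended light chains, allow reservations only at offers, and index the variables of the periods in $I_j$ by $z_1,\dots,z_j$. We can thus list the realizable tables, with a plan for each.

*A decision problem with a bounded number of moves.* Put $K=r+\lceil r^2C^2/(\delta\eta)\rceil$. The controller first chooses a realizable table. It then announces the $J$ signals, and accepts or refuses each of the first $K$ heavy offers. The play is *admissible* if no item is accepted twice and

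$$
H_t+\bar\ell(z_1,\dots,z_j)\le B_t+7\eta\qquad\text{for all }j\text{ and }t\in I_j .
$$

An admissible play has payoff $\bar g(z)$ plus the sum of $u_{i,t}$ over the accepted offers. Any other play has payoff zero.

The best expected payoff is at least $\mathrm{OPT}-O(\eta)$. To see this, take the controller of Proposition 6, round $\ell$ up and round $g$ down. An offer of item $i$ comes after the $K$-th heavy offer only if the other heavy items have more than $K-r$ offers. By (5), this has probability at most $rC/(\delta(K-r))$, independently of item $i$. Ignoring these offers therefore loses at most $r^2C^2/(\delta(K-r))\le\eta$.

*Rare large payoffs.* Direct simulation could miss events of tiny probability and huge value. Let $Z$ be $C$ plus the sum of $u_{i,t}$ over all heavy offers. Every payoff lies in $[0,Z]$, and $\mathbb EZ\le(r+1)C$. Let $\Pr^*$ be the law on heavy histories with density $Z/\mathbb EZ$. Every strategy satisfies

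$$
\mathbb E[\text{payoff}]=\mathbb EZ\cdot\mathbb E^*[\text{payoff}/Z]. \tag{10}
$$

We can sample from $\Pr^*$ given any initial history. Indeed, $Z$ is a constant plus non-negative multiples of indicators that one chain is in one state in one period. Choose one of these terms with probability proportional to its conditional expectation. Then simulate the chains conditionally on the history and on the event of that term. Both steps take polynomial time, using products of transition matrices.

*Sparse sampling.* The dates of the moves depend only on the heavy histories. Adding dummy moves at the end, assume there are exactly $b=1+J+K$ moves, each with at most $A$ options, where $A$ is bounded. Let $Q_k$ be the optimal conditional value of $\text{payoff}/Z$ under $\Pr^*$, given the history at move $k$ and the first $k$ choices.

To estimate $Q_k$, draw $N$ continuations of the history up to move $k+1$. For each, recursively estimate $Q_{k+1}$ for every option and take the maximum. Average these maxima. For $k=b$, average $\text{payoff}/Z$ over $N$ complete continuations.

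Let $\Delta_k$ be the worst expected absolute error of this estimate. All values lie in $[0,1]$, so

$$
\Delta_b\le N^{-1/2},\qquad \Delta_k\le N^{-1/2}+A\Delta_{k+1}.
$$

Choosing the option with the best estimate at move $k$ loses at most $2A\Delta_k$ in expectation. The total loss under $\Pr^*$ is thus at most $2b^2A^bN^{-1/2}$. By (10), a bounded $N$ makes the loss under the true law at most $\eta$. The whole strategy uses a bounded number of samples.

*Execution.* Play this strategy on the heavy items, and let the light items issue requests according to the plan of the chosen table. While the play up to and including the current period is admissible:

1. reserve each accepted heavy item;
2. grant a light request in $I_j$ if the light spending stays at most $\bar\ell(z_1,\dots,z_j)+\eta$.

Once the play is inadmissible, reserve nothing more. The spending never exceeds $B_t+8\eta$.

The play is independent of the real light items. Condition on an admissible play and on a request of item $i$ in $I_j$. The weight requested by the other light items up to the end of $I_j$ has mean at most $\bar\ell(z_1,\dots,z_j)$ and variance at most $\delta C$. As $\delta\le\eta/2$, Chebyshev's inequality bounds the probability of refusal by $4\delta C/\eta^2\le\eta/C$, whatever the history of item $i$. Refusals therefore cost at most $\eta$. By (3), the value of the policy is at least the expected payoff minus $\eta$, which is $\mathrm{OPT}-O(\eta)$.

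*From $V$ to* OPT. In the original units, this value is at least $\mathrm{OPT}-c\eta V$ for an absolute constant $c\ge8$. Choose $\eta\le\alpha^2/(4c)$. Run the policy of Proposition 2(b) with probability $\alpha$, and the policy above otherwise. Both respect $B_t+\alpha B_m$, and the value is at least

$$
(1-\alpha)\bigl(\mathrm{OPT}-\alpha^2V/4\bigr)+\alpha^2V/4\ \ge\ (1-\alpha)\mathrm{OPT}. \qquad\square
$$

### 5.2. The general case

An overdraft of $\alpha B_m$ may be enormous compared with the early budgets. Rents, however, are additive over time. We can therefore solve each range of budgets separately, paying again for any item that we wish to keep.

**Theorem 2.** *For $0<\varepsilon<1$, SMPR has a randomized policy with expected profit at least* $(1-\varepsilon)\mathrm{OPT}$ *and spending at most $(1+\varepsilon)B_t$ at every $t$ on every outcome. Its running time is $f(\varepsilon)|I|^{O(1)}$, for a computable function $f$.*

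*Proof.* By Proposition 1 it suffices to treat the reservation problem, with the original integer weights. Let $j=\lceil3/\varepsilon\rceil$ and $k=4j+1$. A feasible policy collects no rent while $B_t=0$. Every other period has a *level* $\lfloor\log_kB_t\rfloor$.

Choose a residue modulo $k$ uniformly at random, and call the levels with that residue *gaps*. A *phase* consists of the periods whose levels lie below the first gap, or strictly between two consecutive gaps.

For each non-empty phase, form an instance by ending the horizon at its last period and setting all rents outside the phase to zero. An optimal policy for the whole problem, truncated, is feasible for this instance. Each period lies in a gap with probability at most $1/k$. The optima of the phases therefore sum to at least $(1-1/k)\mathrm{OPT}$ in expectation.

Apply Theorem 1 to each phase with $\alpha=k^{-k}$, postponing any earlier reservation to the first period of the phase. Budgets within a phase differ by a factor below $k^{k-1}$, so its policy spends at most $(1+1/k)B_t$ during the phase.

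Now reserve an item as soon as any of these policies reserves it. In each phase we hold every item held by the policy of that phase. Our value is therefore at least

$$
(1-\alpha)(1-1/k)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.
$$

Budgets in successive phases differ by a factor of at least $k$, so our spending at $t$ is at most

$$
\Bigl(1+\frac1k\Bigr)\Bigl(1+\frac1k+\frac1{k^2}+\cdots\Bigr)B_t=\Bigl(1+\frac1{2j}\Bigr)B_t . \tag{11}
$$

There are at most $m$ phases, which gives the running time. □

### 5.3. The case of bounded weights

**Theorem 3.** *Suppose all weights are integers not exceeding $W$. For $0<\varepsilon<1$, SMPR has a randomized policy that satisfies (2) and has expected profit at least* $(1-\varepsilon)\mathrm{OPT}$. *Its running time is $f(\varepsilon,W)|I|^{O(1)}$, for a computable function $f$.*

*Proof.* Keep $j$ and $k$ as above, and let $l$ be the least non-negative integer with $k^l\ge W^2$. Repeat the construction, allowing only levels at least $l$ to be gaps, and take $\alpha=k^{-l-k}$.

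The budgets of the initial phase are below $k^{l+k}$. Its overdraft is therefore less than 1, hence zero by integrality. So (2) holds up to the end of the first gap. In all later periods, (11) holds and $B_t\ge kW^2\ge2jW^2$.

For each weight, number the reservations of items of that weight in the order in which they are made. Choose a residue modulo $j$ uniformly at random, and cancel the reservations whose numbers have that residue. The underlying policy is simulated as if nothing had been cancelled.

The value is now at least $(1-1/j)(1-1/k)(1-\alpha)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. Of the first $s$ reservations of any one weight, at least $s/j-1$ are cancelled. The spending in the later periods is therefore at most

$$
\Bigl(1-\frac1j\Bigr)\Bigl(1+\frac1{2j}\Bigr)B_t+W^2\le\Bigl(1-\frac1{2j}\Bigr)B_t+W^2\le B_t . \qquad\square
$$

*Discussion.* Equal weights $w$ reduce to $W=1$ on replacing $B_t$ by $\lfloor B_t/w\rfloor$, as in [1]. In particular, Theorem 3 gives an efficient approximation scheme for stopping at most a prescribed number of $n$ independent Markov chains, with no assumption on the size or variance of the non-negative payoffs.

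The function $f$ of Theorem 2 cannot be a polynomial unless $\mathrm{NP}=\mathrm{RP}$. On the strongly NP-hard deterministic instances of [1], an inverse-polynomial $\varepsilon$ forces the output to be feasible, and to be optimal with probability at least $1/2$.

## 6. Conclusion

When unused budget is carried forward, the replacement of independently deteriorating equipment can be planned almost optimally in polynomial time, despite the exponential state space. The guarantee needs an arbitrarily small overdraft for general costs, and none for bounded integer costs.

We have not shown that the overdraft can be removed for general costs, and this is the main question left open. Other questions concern a smaller dependence on $\varepsilon$, correlated deterioration, and repeated replacement of the same item.

## References

[1] X. Cao, A. Jouglet, D. Nace, A multi-period renewal equipment problem, European Journal of Operational Research 218 (2012).

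[2] Y. Faenza, D. Segev, L. Zhang, Approximation algorithms for the generalized incremental knapsack problem, arXiv:2009.07248.

[3] A. Aouad, D. Segev, An approximate dynamic programming approach to the incremental knapsack problem, arXiv:2010.07633.

[4] C. Chekuri, S. Khanna, A polynomial time approximation scheme for the multiple knapsack problem, SIAM Journal on Computing 35 (2005).

[5] P. Whittle, Restless bandits: activity allocation in a changing world, Journal of Applied Probability 25A (1988).

[6] C. Papadimitriou, J. Tsitsiklis, The complexity of optimal queuing network control, Mathematics of Operations Research 24 (1999).

[7] S. Guha, K. Munagala, P. Shi, Approximation algorithms for restless bandit problems, arXiv:0711.3861.

[8] W. Hu, P. Frazier, An asymptotically optimal index policy for finite-horizon restless bandits, arXiv:1707.00205.

[9] N. Anari, R. Niazadeh, A. Saberi, A. Shameli, Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection, in: ACM Conference on Economics and Computation, 2019.

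[10] P. Dütting, E. Gergatsouli, R. Rezvan, Y. Teng, A. Tsigonias-Dimitriadis, Prophet secretary against the online optimal, arXiv:2305.11144.

[11] D. Segev, Near-optimal adaptive policies for serving stochastically departing customers, arXiv:2209.13878.

[12] Y. Chen, D. A. Goldberg, Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227.

[13] A. Bhalgat, A. Goel, S. Khanna, Improved approximation results for stochastic knapsack problems, in: ACM-SIAM Symposium on Discrete Algorithms, 2011.

[14] J. L. Snell, Applications of martingale system theorems, Transactions of the American Mathematical Society 73 (1952).

[15] D. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, Journal of the ACM 32 (1985).

[16] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific Journal of Mathematics 6 (1956).

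[17] M. Kearns, Y. Mansour, A. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49 (2002).

[18] F. Jamshidian, The duality of optimal exercise and domineering claims: a Doob–Meyer decomposition approach to the Snell envelope, Stochastics 79 (2007).
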